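\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,algorithmic,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Highly Parallel QR with Column Pivoting: Randomized and Deterministic Algorithms, and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
QR with column pivoting (QRCP) chooses its pivots one after another, and so do its randomized and communication-avoiding variants. We determine, up to logarithmic factors, how much of this sequential chain is necessary when every squared pivot must be within a factor $1-\eps$ of the largest one available. If the factorization runs until the column norms have fallen by a factor $\kappa$, the governing quantity is $L=1+\eps^{-1}\ln\kappa$, and not the rank.

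We give a randomized algorithm that, with high probability, factors any matrix with $n$ columns in $O(L\log^2 n)$ block steps of polylogarithmic depth. Its flop count is that of unpivoted Gram--Schmidt QR to leading order, and every panel has condition number at most $\sqrt6$. The bound on block steps also holds in floating point, at a precision independent of $\kappa$. A second algorithm is deterministic and places the problem in NC for fixed $\eps$ and polynomially bounded $\kappa$.

The factor $L$ cannot be removed. Two processors that share the columns need $\Omega(L)$ rounds unless their communication grows polynomially with $n$, and a polynomial improvement on $L$ in parallel depth would speed up the evaluation of all Boolean circuits.
\end{abstract}

\section{Introduction}
\subsection{Column pivoting and pseudo-diagonal dominance}
A $k$-step pivoted QR factorization of $A\in\mathbb R^{m\times n}$ has the form
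\[
A\Pi=QR=Q\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},\qquad R=(r_{ij}),
\]
with a permutation $\Pi$, an orthogonal $Q$ and an upper triangular $R_{11}\in\mathbb R^{k\times k}$. We call it \emph{$\eps$-dominant} if
\begin{equation}\label{dom}
r_{ii}^2\ \ge\ (1-\eps)\sum_{l=i}^m r_{lj}^2\qquad(1\le i\le k,\ i<j\le n).
\end{equation}
The case $\eps=0$ is the QRCP of Businger and Golub \cite{BG}. Xiao, Gu and Langou \cite{XGL} use this property, under the name pseudo-diagonal dominance, as the standard that a fast substitute for QRCP should meet. It is also the hypothesis of the known convergence rates for greedy low-rank approximation \cite{DPW,Gilles}.

Condition \eqref{dom} at step $i$ depends on all earlier pivots. The question of this paper is whether $k$ consecutive decisions are needed to satisfy it.

\subsection{Parallelism in pivot selection}
Randomized QRCP \cite{DG,HQRRP,XGL} moves the pivot search to a small sketch. Each decision becomes cheaper, but there are still $k$ of them in sequence. The distributed experiments of \cite{XGL} identify this search as an obstacle to strong scaling, and tournament pivoting \cite{CARRQR} is suggested there as a remedy. A tournament does not guarantee \eqref{dom}, and its nodes still pivot sequentially. Other methods select batches by sequential pivoting on a Gram matrix \cite{FNY}, on the longest columns \cite{AD}, or on a random sample \cite{RBRP}. The closest in spirit to ours is deviation maximization \cite{DM}, which forms panels of long columns with small pairwise cosines. We know of no published QR algorithm that guarantees \eqref{dom} in depth $o(k)$, even for well-conditioned matrices. Several exact elimination algorithms are P-complete \cite{Vav,LMM}.

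QRCP is the greedy algorithm for log-volume, a submodular function \cite{IS}. Parallel methods for submodular maximization \cite{BRS,EN} take few rounds, but they control the final objective value and allow individual choices to be poor. A single poor pivot violates \eqref{dom}.

We borrow two ideas from parallel combinatorial algorithms. One is a geometrically decreasing threshold \cite{Berger}. The other is that a random prefix of the greedy independent set algorithm reduces the degrees of the remaining graph \cite{BFS}. In our analysis a spectral norm takes the place of the maximum degree.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Work-efficient parallel QRCP:} We achieve \eqref{dom} in $O(L\log^2n)$ block steps, and the pivot search adds only lower-order work (Theorem \ref{main}). The matrix may have any shape and rank.
\item \textbf{Reliability analysis:} The pivots are exact QRCP pivots for a nearby matrix (Lemma \ref{backward}), and the step bound survives rounding errors (Theorem \ref{round}).
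\item \textbf{Deterministic algorithm:} Polylogarithmic depth is possible without randomization (Theorem \ref{det}).
\item \textbf{Lower bounds:} The dependence on $L$ is optimal, unconditionally for communication rounds and conditionally for depth (Theorems \ref{comm} and \ref{circ}).
\end{itemize}

\section{Introduction to approximate QRCP}
We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_{1,2}$ for the largest column norm. Throughout, $A\ne0$ has columns $a_1,\dots,a_n$ with $n\ge2$, and $0<\eps\le1/2$, $\kappa\ge1$. An \emph{$(\eps,\kappa)$-QRCP} is an $\eps$-dominant factorization with
\[
\|R_{22}\|_{1,2}<\|A\|_{1,2}/\kappa .
\]
We put $L=1+\eps^{-1}\ln\kappa$. The choice $\kappa=\sqrt n\,\sigma_1(A)/\sigma_k(A)$ forces at least $k$ steps. If $A$ has full column rank, $\kappa=\operatorname{cond}(A)$ forces a complete factorization. \emph{Depth} is the length of the longest chain of dependent operations. Arithmetic is exact except in Section \ref{sec:round}.

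The slack $\eps$ has an interpretation as a backward error.

\begin{lem}\label{backward}
If $A\Pi=QR$ is $\eps$-dominant, there is a matrix $E$ with $\|E(:,j)\|\le2\sqrt\eps\,\|a_j\|$ for all $j$ such that $(A+E)\Pi=QR'$ is $0$-dominant.
\end{lem}

\begin{IEEEproof}
Let $s_{ij}=\sum_{l\ge i}r_{lj}^2$ and $M_i=\max_j s_{ij}$. The $M_i$ are nonincreasing, and $r_{jj}^2\ge(1-\eps)M_j$ for $j\le k$. Leave the columns $j>k$ of $R$ unchanged. For $j\le k$, keep the signs in column $j$ and choose the magnitudes so that $s'_{ij}=\max(s_{ij},M_j)$ for $i\le j$. Then $s'_{ij}\le M_i=(r'_{ii})^2$, so $R'$ is $0$-dominant.

The off-diagonal entries of column $j$ shrink in magnitude, and their sum of squares falls by at most $M_j-r_{jj}^2\le\eps M_j$. The squared diagonal entry rises by at most $\eps M_j$. Since $(x-y)^2\le|x^2-y^2|$ for numbers of equal sign, the change has squared norm at most $2\eps M_j\le4\eps r_{jj}^2$.
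\end{IEEEproof}

The \emph{residual} $x_j$ is the component of $a_j$ orthogonal to the pivots chosen so far. Both of our algorithms work in \emph{levels}. A level starts with $\theta=\max_j\|x_j\|^2$, takes only pivots with $r_{ii}^2\ge(1-\eps)\theta$, and ends with all $\|x_j\|^2<(1-\eps/2)\theta$. Residual norms never increase, so \eqref{dom} holds. An $(\eps,\kappa)$-QRCP is reached after at most $1+4\eps^{-1}\ln\kappa\le4L$ levels. The difficulty is that a single level may contain almost all of the pivots.

\section{Independent-set QRCP}
\subsection{Introduction to ISQRCP}
Algorithm \ref{alg} draws candidates from the set $W$ of long residuals. It declares two candidates to be in conflict with probability proportional to their squared inner product, and takes a conflict-free subset as the next panel. Making the conflicts random lets many small inner products add up to a rejection, which a fixed cutoff on cosines would miss.

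\begin{algorithm}
\caption{Independent-set QRCP (ISQRCP)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} $A$, accuracy $\eps$, range $\kappa$, failure probability $\Delta\in(0,1)$
\STATE \textbf{Outputs:} $\Pi$, the first $k$ columns of $Q$, the first $k$ rows of $R$
\STATE \textbf{Algorithm:}
\STATE Set $\lambda=\ln(5n^2/\Delta)$, $\eta=\eps/(16\lambda)$, $\beta=1/(200\lambda)$, and $x_j=a_j$ for all $j$
\WHILE{$\theta:=\max_j\|x_j\|^2\ge\|A\|_{1,2}^2/\kappa^2$}
\STATE $W=\{j:\|x_j\|^2\ge(1-\eps/2)\theta\}$, \ $t=0$
\WHILE{$W\ne\emptyset$}
\STATE $N=\max\{1,\lfloor\min(1,\beta t)\,|W|\rfloor\}$, then $t\leftarrow t+N/|W|$
\STATE Draw candidates $j_1,\dots,j_N$ independently and uniformly from $W$
\STATE Put each pair $p<q$ in conflict, independently, with probability $\min\{1,(x_{j_p}^Tx_{j_q})^2/(\eta\theta^2)\}$
\STATE Accept $q$ if and only if it conflicts with no accepted $p<q$
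\STATE Form the panel $Z$ of accepted columns $x_{j_q}$, in order, and factor $Z=\widetilde Q\widetilde R$ without pivoting
\STATE Safeguard: if some $\widetilde r_{ii}^{\,2}<(1-\eps)\theta$, keep only the first column of the panel
\STATE Append the panel indices to the pivots, $\widetilde Q$ to $Q$, and the entries $\widetilde Q^Tx_j$ to $R$
\STATE Update $x_j\leftarrow x_j-\widetilde Q\widetilde Q^Tx_j$ and downdate the norms
\STATE Remove from $W$ every $j$ with $\|x_j\|^2<(1-\eps/2)\theta$
\ENDWHILE
\ENDWHILE
\end{algorithmic}
\end{algorithm}

One pass through the inner loop is a \emph{block step}. The first candidate is always accepted. Hence there are at most $k\le n$ block steps, at most $n$ levels and at most $n^2$ draws.

\subsection{Probability analysis of ISQRCP}
\begin{thm}[Parallel pseudo-diagonal dominance]\label{main}
Algorithm \ref{alg} always returns an $(\eps,\kappa)$-QRCP. Let $k$ be its number of pivots. With probability at least $1-\Delta$:
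\begin{enumerate}
\item[(a)] the safeguard is never used, and every panel has condition number at most $\sqrt6$;
\item[(b)] the number of block steps is $T=O(L\lambda\log n)$;
\item[(c)] at most $6k$ candidates are drawn;
\item[(d)] the algorithm can be run in depth $O(T(\log m+\lambda\log^2n))$ with at most
\[
4mnk-2mk^2+O(mk^2/\lambda+mn)
\]
operations.
\end{enumerate}
\end{thm}

The term $4mnk-2mk^2$ is the cost of $k$ steps of unpivoted Gram--Schmidt. For fixed $\eps$ and polynomially bounded $m$, $\kappa$ and $1/\Delta$, there are $O(\log^3n)$ block steps and the depth is $O(\log^6n)$.

The proof has two stages. First we derive four inequalities that hold with high probability. Then we show by induction that the spectral norm of the active columns decays like $1/t$, which allows the sampling rate to grow geometrically. We use the matrix supermartingale bound of Tropp \cite{Tropp} in the following form.

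\begin{lem}\label{mart}
Let $Y_q,V_q$ be finite sequences of bounded symmetric $d\times d$ random matrices, where $Y_q$ is $\mathcal F_q$-measurable, $V_q$ is $\mathcal F_{q-1}$-measurable, and $\mathbb E[e^{Y_q}\mid\mathcal F_{q-1}]\preceq I+V_q$. With probability at least $1-de^{-\lambda}$, we have $\sum_{q\le s}(Y_q-V_q)\preceq\lambda I$ for all $s$.
\end{lem}

\begin{IEEEproof}
We have $\log\mathbb E[e^{Y_q}\mid\mathcal F_{q-1}]\preceq V_q$. By Lieb's concavity theorem and Jensen's inequality, $\tr\exp\sum_{q\le s}(Y_q-V_q)$ is therefore a positive supermartingale starting at $d$. It ever exceeds $e^\lambda$ with probability at most $de^{-\lambda}$.
\end{IEEEproof}

\subsubsection{Four inequalities}
Fix a level, condition on everything before it, and scale so that $\theta=1$. Let $y_j$ be the residuals at the start of the level. Reveal the candidates one at a time, each together with its conflicts with earlier candidates of the same step.

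Just before candidate $q$ is drawn, define $u_q(j)\in\mathbb R^N$ for each $j\in W$. Its $p$th entry is $x_{j_p}^Tx_j$ if $p<q$ was accepted, and $0$ otherwise. If $j_q=j$, the candidate is accepted with probability $\pi_q(j)=\prod_p\max\{0,1-u_q(j)_p^2/\eta\}$. Thus
\begin{equation}\label{pi}
1-\|u_q(j)\|^2/\eta\ \le\ \pi_q(j)\ \le\ \exp(-\|u_q(j)\|^2/\eta).
\end{equation}
Let $U\in\mathbb R^{N\times N}$ have $q$th column $u_q(j_q)$ if $q$ is accepted, and $0$ otherwise. Apart from zero rows and columns, $U$ is the strictly upper triangle of $Z^TZ$, where $Z$ is the panel before the safeguard. Let $X_W$ have columns $x_j$, $j\in W$. Finally, let $c_j$ be the sum of $\pi_q(j)/|W|$ over all draws so far in the level at which $j\in W$.

\begin{lem}\label{four}
With probability at least $1-4n^2e^{-\lambda}$, the following hold for every block step of every level:
\begin{align}
\|U\|_{1,2}^2&\le\eta\lambda,\label{E1}\\
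\|U\|^2&\le\eta\lambda+\frac{N}{|W|}\|X_W\|^2\|Z\|^2,\label{E2}\\
\sum_jc_jy_jy_j^T&\preceq2\lambda I+2\sum_{i\ \mathrm{accepted}}y_iy_i^T,\label{E3}\\
\sum_jc_j&\le2\lambda+2k'.\label{E4}
\end{align}
The last sum in \eqref{E3} runs over the $k'$ candidates accepted so far in the level.
\end{lem}

\begin{IEEEproof}
By \eqref{pi}, a given draw violates \eqref{E1} with probability at most $e^{-\lambda}$.

For \eqref{E2}, apply Lemma \ref{mart} within one step to $Y_q=U(:,q)U(:,q)^T/\eta$. For $u=u_q(j)\ne0$ and $s=\|u\|^2/\eta$, the upper bound in \eqref{pi} gives
\[
\pi_q(j)\bigl(e^{uu^T/\eta}-I\bigr)\preceq\frac{1-e^{-s}}{s}\,\frac{uu^T}{\eta}\preceq\frac{uu^T}{\eta}.
\]
So we may take $V_q=(\eta|W|)^{-1}\sum_{j\in W}u_q(j)u_q(j)^T$. The nonzero rows of the matrix with columns $u_q(j)$ form a submatrix of $Z^TX_W$. Hence $\|V_q\|\le\|Z\|^2\|X_W\|^2/(\eta|W|)$. Since $\sum_qY_q=UU^T/\eta$, inequality \eqref{E2} fails with probability at most $ne^{-\lambda}$ per step.

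For \eqref{E3}, apply Lemma \ref{mart} to all draws of the level, in the span of the $y_j$. Let $Y_q=-y_{j_q}y_{j_q}^T$ if $q$ is accepted, and $Y_q=0$ otherwise. We have $e^{-yy^T}\preceq I-yy^T/2$ whenever $\|y\|^2\le3/2$. So we may take $V_q=-(2|W|)^{-1}\sum_{j\in W}\pi_q(j)y_jy_j^T$, and \eqref{E3} fails with probability at most $ne^{-\lambda}$ per level. Replacing every $y_j$ by the scalar $1$ gives \eqref{E4}. A union bound finishes the proof.
\end{IEEEproof}

\subsubsection{Decay of the active columns}
Number the steps of a level by $r=1,2,\dots$, and write $W_r,N_r,Z_r$ for their data. Let $X_r$ be $X_W$ at the start of step $r$. Put $h_r=N_r/|W_r|$ and $t_r=h_1+\dots+h_r$. By the choice of $N$,
\begin{equation}\label{h}
N_r\ge2\quad\text{implies}\quad r\ge2\ \text{ and }\ h_r\le\beta t_{r-1}.
\end{equation}

\begin{lem}\label{decay}
On the event of Lemma \ref{four}, every step $r$ satisfies:
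\begin{enumerate}
\item[(i)] the eigenvalues of $Z_r^TZ_r$ lie in $[1/4,3/2]$, and the safeguard is not used;
\item[(ii)] after the step, $c_j\ge0.9\,t_r$ for all $j\in W_{r+1}$;
\item[(iii)] $\|X_{r+1}\|^2\le4\lambda/t_r$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Assume the claims for all earlier steps.

(i) The case $N_r=1$ is immediate. Otherwise \eqref{h} and (iii) for step $r-1$ give $h_r\|X_r\|^2\le4\beta\lambda=1/50$. Also $\eta\lambda=\eps/16\le1/32$ and $\|Z_r\|^2\le1+2\|U\|$. So \eqref{E2} yields
\begin{equation}\label{quad}
\|U\|^2\le\frac1{32}+\frac{1+2\|U\|}{50},\qquad\text{hence}\qquad\|U\|\le0.248 .
\end{equation}
The diagonal of $Z_r^TZ_r$ lies in $[3/4,1]$, and the eigenvalue bounds follow. Let $G$ be the Gram matrix of the first $i-1$ panel columns, and let $u$ hold their inner products with the $i$th column $z_i$. By \eqref{E1},
\[
\widetilde r_{ii}^{\,2}=\|z_i\|^2-u^TG^{-1}u\ge1-\eps/2-4\eta\lambda=1-3\eps/4 .
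\]

(ii) Let $j\in W_{r+1}$, and let $\delta_s=\|\widetilde Q^Tx_j\|^2$ be the decrease of $\|x_j\|^2$ in step $s$. Since $j$ is still active, $\sum_{s\le r}\delta_s\le\eps/2$. Throughout step $s$, part (i) gives
\begin{equation}\label{load}
\|u_q(j)\|^2\le\|Z_s^Tx_j\|^2\le\tfrac32\delta_s .
\end{equation}
If $N_s=1$, step $s$ adds exactly $h_s$ to $c_j$. Otherwise, by \eqref{pi} and \eqref{h}, it adds at least $h_s-\beta t_r\cdot3\delta_s/(2\eta)$. Summing,
\[
c_j\ge t_r\Bigl(1-\frac{3\beta\eps}{4\eta}\Bigr)=0.94\,t_r .
\]

(iii) By (i), all accepted candidates have become pivots. Let $\mathcal P$ be the orthogonal projector onto the complement of the span of the accepted $y_i$. The current residuals are $\mathcal Py_j$. Multiplying \eqref{E3} by $\mathcal P$ on both sides removes its last sum. With (ii) this gives $0.9\,t_r\|X_{r+1}\|^2\le2\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
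The safeguard ensures $r_{ii}^2\ge(1-\eps)\theta$ for every pivot, so the output is always correct. Now assume the event of Lemma \ref{four}. Part (a) is Lemma \ref{decay}(i).

(b) If $W_{r+1}\ne\emptyset$, then $\|X_{r+1}\|^2\ge3/4$, so $t_r<6\lambda$ and $\beta t_r<1$. Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, it follows that $t_{r+1}\ge(1+\beta/2)t_r$. As $t_1\ge1/n$, a level has $O(\lambda\log(n\lambda))$ steps. It also has at most $n$ steps, and hence $O(\lambda\log n)$ in all cases. There are at most $4L$ levels.

(c) Consider a level with $k'$ pivots in which some $N_r\ge2$. For any such $r$, combining \eqref{h}, Lemma \ref{decay}(ii) and \eqref{E4} gives
\[
2\le N_r\le\beta t_{r-1}|W_r|\le\frac{\lambda+k'}{90\lambda}.
\]
Thus $k'\ge179\lambda$ and $N_r\le k'/(80\lambda)$. For a column $j$, let $e$ be the last step with $j\in W_e$ and $N_e\ge2$, if there is one. Then $t_e\le(1+\beta)t_{e-1}\le2c_j$, with $c_j$ taken at the end of the level. Therefore
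\[
\sum_{r:\,N_r\ge2}N_r=\sum_j\ \sum_{r:\,j\in W_r,\ N_r\ge2}h_r\le2\sum_jc_j\le4(\lambda+k')\le5k'.
\]
Steps with $N=1$ contribute at most $k$ further candidates in total. This proves (c). It also shows that, over the whole run,
\begin{equation}\label{squares}
N\le\max\{1,k/(80\lambda)\},\qquad\sum_{N\ge2}N^2\le k^2/(16\lambda).
\end{equation}

(d) The accepted set can be found in rounds. In each round, accept every undecided candidate that precedes all of its undecided neighbors, and reject the neighbors of accepted candidates. Fischer and Noever \cite{FN} prove that on any graph with $\nu$ vertices in uniformly random order, this ends in $O(\log\nu)$ rounds with probability at least $1-1/\nu$. The law of our conflict graph is invariant under permuting the candidates, so their theorem applies. Padding with isolated vertices to $\nu=\lceil e^\lambda\rceil$, in the analysis only, gives $O(\lambda)$ rounds with failure probability $e^{-\lambda}$ per step. The total failure probability is at most $5n^2e^{-\lambda}=\Delta$. A round takes depth $O(\log n)$ and work $O(N^2)$.

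To factor a panel with $b$ columns, compute the Cholesky factor $\widetilde R$ of $G=Z^TZ$ and set $\widetilde Q=Z\widetilde R^{-1}$. A nonsingular $b\times b$ matrix can be inverted in depth $O(\log^2b)$ and work $O(b^3\log b)$, with success probability one when real random parameters are used \cite{KP}. Split $G$ in halves and form $G_{11}^{-1}G_{12}$ and the Schur complement. Factor $G_{11}$ and the Schur complement recursively in parallel, and set $\widetilde R_{12}=\widetilde R_{11}G_{11}^{-1}G_{12}$. This takes depth $O(\log^3b)$ and work $O(b^3\log b)$. The rest of a step consists of matrix products and prefix sums, which proves the depth bound.

Updating the unpivoted columns costs at most $\sum_{i\le k}4m(n-i)\le4mnk-2mk^2$ operations. By \eqref{squares}, the Gram matrices and panels cost $O(mk^2/\lambda+mk)$ and the independent sets cost $O(k^2)$. Norms and sampling cost $O(mn+nk)=O(mn)$.
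\end{IEEEproof}

\subsection{Rounding errors}\label{sec:round}
Suppose that panels and updates are computed by Householder reflections, and that norms are recomputed after each step. We treat the random choices and scalar bookkeeping as exact, and use the following model.
\begin{itemize}
\item A computed inner product $x_i^Tx_j$ depends only on the two columns and has error at most $\mu\|x_i\|\|x_j\|$.
\item Up to an orthogonal change of coordinates, each panel factorization and update is exact for columns $x_j+e_j$ with $\|e_j\|\le\mu\|x_j\|$.
\end{itemize}
These hold with $\mu=O(mn\mathbf u)$, where $\mathbf u$ is the unit roundoff \cite[Chs.~3 and 19]{Higham}.

\begin{thm}\label{round}
There is an absolute constant $c>0$ with the following property. If $\mu\le c\,\eps/n^2$, the computed $R$ is $2\eps$-dominant and has columnwise relative backward error $O(n\mu)$. Parts (a) and (b) of Theorem \ref{main} hold with probability at least $1-\Delta$.
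\end{thm}

\begin{IEEEproof}
There are at most $n$ steps, so each column is perturbed by a relative amount $O(n\mu)$ in total. This gives the backward error. Together with the safeguard it gives dominance, and it shows that $\theta$ still falls by a factor $1-\eps/3$ per level.

Define $u_q(j)$ from the computed inner products. Then \eqref{pi} and the proof of Lemma \ref{four} are unchanged, except that $\|X_W\|\|Z\|$ in \eqref{E2} gains a term $O(n\mu)$. We check the three parts of Lemma \ref{decay}.

In (i), the coefficients of \eqref{quad} and the Gram matrix of the panel change by $O(n\mu)$. The margins between $0.248$ and $1/4$, and between $3\eps/4$ and $\eps$, absorb this.

In (ii), take $\delta_s=\|\widetilde Q^T(x_j+e_j)\|^2$. Both \eqref{load} and the bound on $\sum_s\delta_s$ gain $O(n\mu)$. Summing over steps replaces $\eps/2$ by $\eps/2+O(n^2\mu)$, so $c_j\ge(0.94-O(c))t_r$.

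In (iii), let $\mathcal P$ be the product of the projections and coordinate changes of the level. Then $\|\mathcal P\|\le1$ and $\|x_j-\mathcal Py_j\|=O(n\mu)$ for every $j$, where $x_j=0$ for pivots. If $W_{r+1}\ne\emptyset$, then $\|X_{r+1}\|\ge1/2$, and \eqref{E3} gives
\[
0.9\,t_r\bigl(\|X_{r+1}\|-O(n^{3/2}\mu)\bigr)^2\le2\lambda+O(n^3\mu^2).
\]
This implies (iii) for small $c$. Parts (a) and (b) follow as before.
\end{IEEEproof}

\subsection{Spectrum-revealing bounds of ISQRCP}
Fix $l<k$. Let $\widehat R$ be the leading $(l+1)\times(l+1)$ block of $R$, let $\alpha=r_{l+1,l+1}$, and let $R_{22}$ be the trailing block after $l$ steps. The spectrum-revealing bounds of \cite{XGL} rest on
\[
\|R_{22}\|\le g_1g_2\sqrt{(l+1)(n-l)}\,\sigma_{l+1}(A),\qquad g_1=\frac{\|R_{22}\|_{1,2}}{|\alpha|},\quad g_2=|\alpha|\,\|\widehat R^{-T}\|_{1,2}.
\]

\begin{lem}
On the event of Lemma \ref{four}, $g_1\le(1-\eps)^{-1/2}$ and $g_2\le2(1+2\sqrt n)^T$.
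\end{lem}

\begin{IEEEproof}
The first bound is \eqref{dom}. Write $\widehat R=\Lambda(I+V)$, where $\Lambda$ is the block diagonal part, with one block per panel. A block from a level with threshold $\theta$ has an inverse of norm at most $2/\sqrt\theta\le2/|\alpha|$. The columns to its right in the same block row have norm at most $\sqrt\theta$. So the matrix $V_r$ that retains only block row $r$ of $V$ has $\|V_r\|\le2\sqrt n$. Finally, $(I+V)^{-1}=(I-V_1)(I-V_2)\cdots$, with at most $T$ factors.
\end{IEEEproof}

For fixed $\eps$ and polynomially bounded $\kappa$ and $1/\Delta$, this bound is quasi-polynomial. Exact QRCP admits no such bound. On the Kahan matrix \cite{Kahan} with cosine $n^{-1/2}$ it may make no interchanges, all its pivots lie in $[1/2,1]$, and $g_2\ge n^{-1/2}(1+n^{-1/2})^{n-2}$ at $l=n-1$.

\section{Deterministic QRCP}
\subsection{Introduction}
\begin{thm}\label{det}
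An $(\eps,\kappa)$-QRCP can be computed deterministically in depth $L\,(\eps^{-1}\log(mn))^{O(1)}$ with $(mn/\eps)^{O(1)}$ processors. For rational input, fixed $\eps$ and $\kappa\le n^{O(1)}$, the permutation can be computed in NC.
\end{thm}

Scale a level so that $\theta=1$. A \emph{$\tau$-sequence} is an ordered list of residuals, each at squared distance at least $\tau$ from the span of its predecessors. These squared distances are the Cholesky pivots of the Gram matrix. They are monotone in the semidefinite order and do not decrease when other columns are deleted. Let $\rho(\tau)$ be the greatest length of a $\tau$-sequence. Taking further pivots cannot increase $\rho(\tau)$.

We first approximate a longest sequence, and then use slowly rising thresholds to finish the level.

\subsection{An algorithm to compute long sequences}
\begin{lem}\label{long}
Suppose $\|x_j\|\le1$ for all $j$, $1/2\le\tau\le1$ and $0<\zeta\le1/8$. A $(\tau-2\zeta)$-sequence of length at least $\rho(\tau)/\Gamma$, where $\Gamma=O(\zeta^{-2}\log^2(n/\zeta))$, can be found deterministically in depth $\log^{O(1)}(mn/\zeta)$ with $(mn/\zeta)^{O(1)}$ processors.
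\end{lem}

\begin{IEEEproof}
Let $\delta=c\,\zeta/\ln n$ for a small absolute constant $c$, and let $P$ be the least prime above $24n/(\delta\zeta)$. If the numbers $p_j$ are multiples of $1/P$, the events $(aj+b\bmod P)<p_jP$ are pairwise independent with probabilities $p_j$ when $a,b$ are uniform modulo $P$. As in \cite{Luby}, we try all $P^2$ outcomes in parallel. The length guarantee is vacuous unless $\rho=\rho(\tau)\ge1$, which we assume when proving it.

\emph{Step 1: a Gram matrix of small norm.} Start with weights $w_j=\zeta/(2n)$. Repeatedly form
\[
M=I+\sum_jw_jx_jx_j^T,\qquad W=\{j:x_j^TM^{-1}x_j\ge\tau-\zeta\},
\]
and double the weights in $W$, until $W$ is empty. The sets $W$ are nested, so in each phase the members of $W$ have a common weight $t$. Since $x_j^TM^{-1}x_j\le1/w_j$, we have $t<3$ while $W\ne\emptyset$. So there are $O(\log(n/\zeta))$ phases. If $W$ is empty from the start, return the empty sequence.

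Let $Y$ hold a longest $\tau$-sequence, and let $M$ be the final matrix. Hadamard's inequality, interlacing and $M\succeq I$ give
\[
(\tau-\zeta)^\rho\ge\det(Y^TM^{-1}Y)\ge\frac{\det(Y^TY)}{\det M}\ge\frac{\tau^\rho}{\det M}.
\]
Hence $\sum_jw_j\ge\ln\det M\ge\zeta\rho$. The total weight is $\zeta/2$ plus the sum of $t|W|$ over the phases. So the phase with the largest $t|W|$ has
\[
t|W|=\Omega\bigl(\zeta\rho/\log(n/\zeta)\bigr).
\]
In this phase, $X_W^TM^{-1}X_W\preceq X_W^TX_W$ has norm at most $1/t$ and diagonal entries at least $\tau-\zeta\ge3/8$. Rescale it symmetrically to a matrix $H$ with unit diagonal, so that $\|H\|\le3/t$. Any list whose Cholesky pivots in $H$ are at least $1-\zeta$ is a $(\tau-2\zeta)$-sequence.

\emph{Step 2: small off-diagonal entries.} Sample $S\subseteq W$ pairwise independently at a rate $p\in[\delta t/12,\delta t/6]$, and let $H_S$ be the principal submatrix. Since $\|H\|_F^2\le3|W|/t$,
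\[
\mathbb E\bigl[\,|S|-\|H_S-I\|_F^2/\delta\,\bigr]\ge p|W|-3p^2|W|/(\delta t)\ge p|W|/2 .
\]
So some outcome has $s=|S|\ge\delta t|W|/24$ and $\|H_S-I\|_F^2\le\delta s$. Every principal submatrix of $H_S$ then has at most $d=\lfloor4\delta s\rfloor$ eigenvalues below $1/2$. We keep $s$ and $d$ fixed from now on.

\emph{Step 3: removing tiny eigenvalues.} Put $\gamma=1/(16n)$ and $K(S)=\gamma(H_S+\gamma I)^{-1}$. Its eigenvalues are at most $1$, and all but the $d$ largest sum to at most $2\gamma n=1/8$. If $d\ge1$, we claim that we can find $B\subseteq S$ with
\begin{equation}\label{halve}
|B|\le18d,\qquad\tr K(S\setminus B)\le\tfrac18+\tfrac12\tr K(S).
\end{equation}
The argument is the column sampling bound of \cite{FKV}, iterated as in \cite{DRVW} and applied here to an inverse.

Write $K=K(S)=F^TF$. The matrix $K(S\setminus B)$ is the Schur complement of the block $B$ in $K$. Its trace is therefore the squared Frobenius error of projecting $F$ onto its columns in $B$. Sample $B$ pairwise independently, with $p_j=\min\{1,8dK_{jj}/\tr K\}$ rounded up to a multiple of $1/P$. Then $\mathbb E|B|\le9d$. Let $V$ hold the $d$ leading right singular vectors of $F$. Let $\Lambda$ be diagonal, with entries $1/p_j$ on $B$ and $0$ elsewhere. Then
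\[
\tr K(S\setminus B)\le\|F-F\Lambda VV^T\|_F^2\le\tfrac18+\|F(I-\Lambda)V\|_F^2 .
\]
The last term has mean $\sum_j(1/p_j-1)K_{jj}\|V(j,:)\|^2\le\tr K/8$. By Markov's inequality, the two conditions in \eqref{halve} fail with probabilities at most $1/2$ and $1/4$. So some outcome satisfies both, and it can be recognized without computing $F$ or $V$.

Replace $S$ by $S\setminus B$, and do this $\lceil\log_2(4n)\rceil$ times in all. Then $\tr K(S)\le1/2$, which holds from the start if $d=0$. Consequently every eigenvalue of $H_S$ is at least $\gamma$.

\emph{Step 4: removing small pivots.} For $y\ge1/2$ we have $-\ln y\le(1-y)+(1-y)^2$. For $\gamma\le y<1/2$ we have $-\ln y\le(1-y)+\ln(16n)$. The terms $1-y$ sum to zero over the eigenvalues of $H_S$, so
\[
-\ln\det H_S\le\delta s+d\ln(16n).
\]
The Cholesky pivots of $H_S$ are at most $1$, so at most $(\delta s+d\ln(16n))/\zeta$ of them are below $1-\zeta$. Delete those columns. Steps 3 and 4 delete $O(\delta s\log n/\zeta)$ columns, which is at most $s/2$ for small $c$. The remaining columns form the required sequence.

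The algorithm uses $O(\log(n/\zeta))$ rounds of matrix products, inverses and determinants. Each has polylogarithmic depth \cite{Csanky}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{det}]
Put $J=\lfloor\log_2n\rfloor+1$, $\zeta=\eps/(4J)$ and $\tau_i=1-\eps+2i\zeta$. A level consists of stages $i=1,\dots,J$. Stage $i$ applies Lemma \ref{long} with $\tau=\tau_i$ a total of $\lceil2\Gamma\rceil$ times, each time taking the output as pivots and updating the residuals. All squared pivots are at least $1-\eps$.

We claim that $\rho(\tau_i)\le n/2^i$ after stage $i$. This is trivial for $i=0$. The pivots of stage $i$ form one $\tau_{i-1}$-sequence for the residuals at the start of the stage, so there are at most $n/2^{i-1}$ of them. By monotonicity, each call contributes at least $1/\Gamma$ times the final value of $\rho(\tau_i)$. The claim follows. After stage $J$ we have $\rho(1-\eps/2)<1$, so the level is complete.

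For rational input, compute the residual Gram matrix from $A$ and the current pivot set. Every quantity tested is then rational with polynomial bit length, since the square roots in the scaling of $H$ cancel. Rational inverses and determinants are in NC.
\end{IEEEproof}

\section{Lower bounds}
\subsection{Matrices that force their pivots}
A \emph{layered system} is a family of unit vectors arranged in layers $0,\dots,D$, each labelled true or false. Layers $0$ and $D$ contain true vectors, and the following hold.
\begin{enumerate}
\item Vectors whose layers differ by at least two are orthogonal.
\item The true vectors are pairwise orthogonal.
\item Each false vector has inner product at least $1/8$ with a true vector of the preceding layer.
\end{enumerate}
The \emph{matrix} of the system has the column $(1-\eps)^iv$ for each vector $v$ in layer $i$. In this section $\eps\le1/200$ is the reciprocal of an integer and $\kappa=(1-\eps)^{-D}$, so that $D\le L\le2D+1$.

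\begin{lem}\label{force}
In every $(\eps,\kappa)$-QRCP of the matrix of a layered system, some column of layer $D$ is a pivot, and the first such pivot is true.
\end{lem}

\begin{IEEEproof}
Suppose some true column is not yet a pivot, and let $i$ be the lowest layer containing one. We show by induction that every pivot so far is true or lies in a layer at most $i-2$.

Put $\omega=(1-\eps)^2$. By the induction hypothesis, an unused true column of layer $i$ is orthogonal to all pivots. Its squared residual is $\omega^i\ge\kappa^{-2}$. Since $\|A\|_{1,2}=1$, the factorization cannot stop, and the next squared pivot is at least $(1-\eps)\omega^i$.

Columns in layers above $i$ have squared norm at most $\omega^{i+1}$, which is too small. All true columns below layer $i$ are pivots. So a false column in layer $i-1$ or $i$ has squared residual at most $\frac{63}{64}\omega^{i-1}$. This is also too small, because $63/64<(1-\eps)^3$. The induction continues, as $i$ never decreases. Thus all true columns become pivots before any false column of layer $D$ does.
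\end{IEEEproof}

\subsection{Communication rounds}
\begin{thm}\label{comm}
Let $D\ge3$, and let $\nu\ge D^3$ be sufficiently large. Consider matrices with $n=D\nu+1$ columns and $m=O(D\log\nu)$ rows, with the columns divided between two processors. Suppose a randomized protocol uses at most $D-2$ messages and leaves one processor with the pivots of an $(\eps,\kappa)$-QRCP with probability at least $2/3$. Then it sends $\Omega(n/D^2)$ bits on some input.
\end{thm}

\begin{IEEEproof}
We reduce from pointer chasing. The processors hold maps $f$ and $g$ from $\{1,\dots,\nu\}$ to itself. Put $f_i=f$ for even $i$ and $f_i=g$ for odd $i$, and let $w_0=1$ and $w_{i+1}=f_i(w_i)$. Finding the parity of $w_D$ with probability $2/3$ in at most $D-1$ messages requires $\Omega(\nu/D)-D\log_2\nu$ bits \cite{Yeh}.

A binary code supplies unit vectors $\phi(1),\dots,\phi(\nu)\in\{\pm b^{-1/2}\}^b$ with pairwise inner products at most $1/2$, where $b=O(\log\nu)$ is a square. Take $D+2$ blocks of $b+1$ coordinates each. Let $v_{i,w}$ equal $\frac12(1,\phi(w))$ in block $i$, equal $\frac12(1,-\phi(f_i(w)))$ in block $i+1$, and vanish elsewhere. Layer $0$ consists of $v_{0,1}$, and layer $i\ge1$ consists of all $v_{i,w}$. These are unit vectors, and
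\[
v_{i,w}^Tv_{i+1,w'}=\tfrac14\bigl(1-\phi(f_i(w))^T\phi(w')\bigr).
\]
This is $0$ if $w'=f_i(w)$ and at least $1/8$ otherwise. Labelling exactly the vectors $v_{i,w_i}$ true gives a layered system.

One processor can form the even layers and the other the odd layers. By Lemma \ref{force} the pivots reveal $w_D$, and one more message announces its parity. Since $\nu\ge D^3$, the term $D\log_2\nu$ is $o(\nu/D)$.
\end{IEEEproof}

In the same setting, Algorithm \ref{alg} uses $O(D\log^2n)$ messages with high probability. The processors exchange at most $6k\le6m$ candidate columns and a few scalars per step, which is $(D\log(n/\eps))^{O(1)}$ bits in all. So for large $\nu$, its number of rounds is within $O(\log^2n)$ of optimal among protocols that send $o(n/D^2)$ bits.

\subsection{Parallel depth}
\begin{thm}\label{circ}
Evaluating a Boolean circuit of size $s$ and depth $d$ reduces in NC to computing an $(\eps,\kappa)$-QRCP with $L=O(d\log s)$. This holds with $\eps=1/200$. It also holds with $\operatorname{cond}(A)\le4$ and $1/\eps$ polynomial in $s$. In particular, both problems are P-hard.
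\end{thm}

\begin{IEEEproof}
We use NOR gates, as in the P-completeness of greedy independent sets \cite{Cook}. Carry each value together with its complement, and replace large fan-outs by trees. This gives a layered NOR circuit of polynomial size with $D=O(d\log s)$ layers. Wires join consecutive layers, fan-in and fan-out are at most two, and the last layer consists of the output and its complement. A gate without inputs is true, which lets us build in the input bits.

Create one coordinate for each wire. Give each gate the $0$--$1$ vector of its incident wires, padded with private coordinates so that it has five ones, and divide by $\sqrt5$. Adjacent gates have inner product $1/5$, and other pairs are orthogonal. Two true NOR gates are never adjacent, and every false gate has a true input. So the gate values define a layered system, and Lemma \ref{force} reads the output from the pivots. A common factor $\sqrt5$ makes the matrix rational.

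The Gram matrix of the unit vectors has eigenvalues in $[1/5,9/5]$. Hence $\operatorname{cond}(A)\le3(1-\eps)^{-D}$, which is below $4$ for $\eps=1/(200D)$.
\end{IEEEproof}

Consequently, depth $L^{1-c}\log^{O(1)}(mn)$ with polynomially many processors, for any fixed $c>0$, would evaluate every circuit in depth $d^{1-c}\log^{O(1)}s$.

\section{Conclusion}
The sequential cost of column pivoting is set by the number of scales that the pivots must resolve. Up to logarithmic factors, $\eps^{-1}\log\kappa$ steps are sufficient for every matrix and necessary for some, and they can be attained with the leading flop count of unpivoted Gram--Schmidt QR. Only inner products determine the pivots, so the step and depth bounds apply to diagonally pivoted Cholesky factorization as well.

The results are asymptotic. The constants in Algorithm \ref{alg} were chosen for the proof, and we report no experiments. The floating-point theorem bounds block steps with Householder panels, while the polylogarithmic depth inside a panel is proved in exact arithmetic. The additional column swaps that \cite{XGL} uses to enforce a constant $g_2$ are not parallelized here.

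\end{document}
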